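# Transient circuit expansion lets a student of the teacher's width learn the hidden layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural circuits often recruit neurons during learning and discard them afterwards. Steinberg, Advani and Sompolinsky showed that for a perceptron such an expansion plays the role of slack variables in a convex problem. We prove that it can also solve the nonconvex problem of learning a hidden layer. A two-layer student with exactly as many unit-norm neurons as its teacher is trained by gradient flow on the square loss with noisy labels. During training it is joined by a fixed random expansion whose readout learns quickly and has weight decay.

We consider inputs on the unit sphere in three or more dimensions, and activations with nondegenerate harmonic coefficients. These include ReLU with direct input connections and tanh with generic gain. We construct a single expansion, with a polynomial nonlinearity, that works for every teacher with separated neurons and output weights bounded away from zero and infinity, and for every input density bounded above and below. If the expansion and the training set are large enough, the student recovers the teacher with high probability from a random start. The expansion can then be deleted without retraining.

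For a ReLU committee machine with direct connections and uniform inputs, no design is needed: linearized copies of the student's own neurons make the hidden units interact by Coulomb's law. We also give examples in which the unexpanded student fails. The required sizes are finite, but we do not bound them explicitly.

## I. Introduction

Developing circuits produce more synapses than they keep. Artificial networks that are trained large and then pruned often outperform the same small networks trained from a fresh random start [1]. Both observations suggest that some neurons are there to assist learning, without storing its result.

Steinberg, Advani and Sompolinsky [2] studied this hypothesis in a perceptron. They added random units, trained by maximum margin on noisy labels, and removed the added units. Generalization improved, and they traced the improvement to an equivalence with slack regularization. In their setting the same benefit is available without expansion, for example from logistic regression. They asked whether the effect extends to networks with more layers, and whether the extra weights of a large network amount to a regularization of the subnetwork that is kept.

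With a hidden layer the main obstacle is nonconvexity. A ReLU student of the teacher's width can have spurious local minima even for an orthogonal teacher [3], and its success depends on the teacher's geometry [4]. Known positive results restrict the problem. They use a much wider student [5,6], start near the solution [7], or assume a teacher with positive output weights and coplanar neurons [8]. Others replace the loss by an objective built for Gaussian inputs and linearly independent neurons [9]. An auxiliary exponential neuron can remove bad local minima [10], but this alone does not imply convergence.

The closest earlier result is that of Panigrahy et al. [11]. They viewed student and teacher neurons as opposite charges, and observed that Coulomb and screened Coulomb potentials have no stable equilibria. To obtain such a potential they constructed a special activation function. For that activation, with random teachers and infinite data, they showed that a second-order method finds at least one teacher neuron. It finds all of them if the student neurons are trained one at a time.

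In this work we show that a transient expansion changes the force between hidden neurons while the activation function stays as given. We use this to prove global recovery at the teacher's width, with all neurons trained together on a finite noisy sample. The teacher may have any number of neurons, in any separated arrangement, with output weights of either sign. The input density need not be known, provided it is bounded above and below. To our knowledge no earlier result gives recovery by gradient flow at the teacher's width in this generality.

Section II defines the model and states the main theorem. Section III derives the effective energy of the subnetwork and analyzes its dynamics. Section IV treats an expansion that requires no design, and compares with the unexpanded network. The lemmas are proved in the appendices.

## II. Transient expansions and hidden-layer learning

Inputs lie on the unit sphere $S\subset\mathbb R^{N_0}$, of dimension $n=N_0-1\ge2$. Volumes are normalized to total mass one. Let $\Pi_\ell$ be the projection onto spherical harmonics of degree $\ell$. Its kernel is $Z_\ell(x\cdot x')$, and the corresponding eigenvalue of $-\Delta$ is $\Lambda_\ell=\ell(\ell+n-1)$.

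The teacher and student fields are

$$
h_0(x)=w^0\cdot x+\sum_{j=1}^k a_j^0\,\phi(u_j^0\cdot x),\qquad
h(x)=w\cdot x+\sum_{i=1}^k a_i\,\phi(u_i\cdot x), \tag{2.1}
$$

with $u_j^0,u_i\in S$. The activation $\phi=\sum_\ell\phi_\ell Z_\ell$ is continuous and piecewise $C^1$ on $[-1,1]$. We call it *admissible* if it has one of three types.

- $\chi=0$: $\phi_\ell\neq0$ for every $\ell$.
- $\chi=-1$: $\phi$ is odd, and $\phi_\ell\ne0$ for every odd $\ell$.
- $\chi=+1$: $\phi$ is an even function plus a linear one, and $\phi_\ell\ne0$ for every even $\ell$.

The direct weights $w,w^0$ are present only when $\chi=+1$. Otherwise they are zero.

The ReLU $[s]_+$ is admissible by Eq. (D1) below, and so is $|s|^\gamma$ when $\gamma\geq1$ is not an even integer. The functions $[s-\vartheta]_+$, $\tanh(\beta s)$ and $\operatorname{erf}(\beta s)$ are admissible for all but countably many $\vartheta\in(-1,1)$ and $\beta>0$. Indeed, each relevant coefficient is a nonzero analytic function of the parameter.

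Fix $c\in(0,1)$. A *task* consists of the following.

- A teacher with $c\le|a_j^0|\le1/c$ and $|w^0|\le1/c$, whose directions are pairwise at distance at least $c$. When $\chi\ne0$, distances between neurons are always taken modulo $u\mapsto-u$.
- An input density with $c\le p\le1/c$.
- Labels $y=h_0(x)+\zeta$, where $\mathbb E[\zeta\mid x]=0$ and $\mathbb E[\zeta^2\mid x]\le\sigma_{out}^2$.

The training set consists of $P$ independent examples $(x^\mu,y^\mu)$.

During learning we add $N_+$ units. Their responses $z_j(x)$ are independent copies of a bounded random function, drawn independently of the data. We put $z=N_+^{-1/2}(z_1,\dots,z_{N_+})$. Only the readout $\tilde w$ of these units is plastic, and the loss is

$$
L=\frac1{2\lambda P}\sum_{\mu=1}^P\big(h(x^\mu)+\tilde w\cdot z(x^\mu)-y^\mu\big)^2+\frac12|\tilde w|^2. \tag{2.2}
$$

With $\theta=(a,u)$ and $W=(w,\tilde w)$, training is the gradient flow

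$$
\dot\theta=-\eta\nabla_\theta L,\qquad \dot W=-\eta_+\nabla_WL. \tag{2.3}
$$

Gradients in $u_i$ are taken along the sphere. At a kink, $\phi'$ may take any value between its one-sided limits, and our statements hold for every resulting solution. The $u_i(0)$ are independent and uniform. The weights $a$, $w$ and $\tilde w$ start at zero.

Pruning deletes the expansion and leaves $h$. We call the student *$\varepsilon$-matched* if $|a_i-a_i^0|+|u_i-u_i^0|\le\varepsilon$ for all $i$. Here we allow a permutation of the neurons and, when $\chi\ne0$, replacements $(a_i,u_i)\mapsto(\chi a_i,-u_i)$.

**Theorem 1.** *Fix $N_0\ge3$, $k$, an admissible $\phi$, and constants $c$, $\sigma_{out}$ and $\varepsilon\in(0,1)$. There are a polynomial $g$ and positive numbers $\lambda,\eta,t_0,N_*$ with the following property. Let $z_j(x)=g(J_j\cdot x)$ with $J_j$ uniform on $S$, and let $N_+,P,\eta_+\ge N_*$. Then for every task, with probability at least $1-\varepsilon$, the student is $\varepsilon$-matched and*

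$$
\sup_{x\in S}|h(x)-h_0(x)|\le\varepsilon
$$

*at all times $t\ge t_0$.*

In particular, the mean square error of the pruned network is within $\varepsilon^2$ of the teacher's own. The $k$ neurons to be kept are designated before training, and no selection, merging or retraining is involved. There is no condition on the ratio $N_+/P$.

## III. Theory of learning with a transient expansion

### A. Effective energy

Let $K(x,x')=\mathbb E\,z_1(x)z_1(x')$, and let $\|\cdot\|_K$ be its reproducing kernel norm. We write $\|\cdot\|_p$ for the norm of $L^2(p)$ and $\|\cdot\|$ for the $L^2$ norm under the uniform measure. The error of the hidden layer is

$$
R_\theta(x)=\int\phi(u\cdot x)\,dq(u),\qquad q=\sum_ia_i\delta_{u_i}-\sum_ja_j^0\delta_{u_j^0}.
$$

For infinite $N_+$ and $P$, minimizing (2.2) over $W$ leaves, up to a constant, the energy $E(\theta)=\frac12Q(R_\theta,R_\theta)$. The quadratic form is

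$$
Q(R,R)=\min_{v,f}\Big\{\lambda^{-1}\|R+v\cdot x+f\|_p^2+\|f\|_K^2\Big\}. \tag{3.1}
$$

Here $v=w-w^0$, which is zero unless $\chi=+1$. Let $w_*(\theta)$ denote the optimal direct weights.

Equation (3.1) is the square-loss counterpart of the Mahalanobis slack penalty in [2]. An expansion with no correlations between examples would only rescale the loss. It is the correlations that change the landscape.

Let $\mathcal D=\{\theta:\max_i|a_i|\le1+1/c\}$. A *$\nu$-solution* of $\dot\theta=F(\theta)$ from $\theta_0$ is an absolutely continuous curve that starts within $\nu$ of $\theta_0$ and satisfies $|\dot\theta-F(\theta)|\le\nu$ almost everywhere until it leaves $\mathcal D$.

**Lemma 1.** *Fix the law of $z_1$ and $\lambda,\eta,\nu>0$. There is $N_*\geq 1$ such that, for every task and all $N_+,P,\eta_+\ge N_*$, the following holds with probability at least $1-\nu$ over the data and the expansion. Every solution of (2.3), viewed from time $\eta_+^{-1/2}$ onward, is a $\nu$-solution of $\dot\theta=-\eta\nabla E$ from $\theta(0)$. Over the same times, $|w-w_*(\theta)|\le\nu$.*

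### B. Correspondence with interacting charges

An interaction $G=\sum_\ell G_\ell Z_\ell$ gives the charge distribution $q$ the energy

$$
E_G(\theta)=\frac12\iint G(u\cdot u')\,dq(u)\,dq(u'). \tag{3.2}
$$

Without expansion, the interaction is dictated by $\phi$ and $p$. With expansion, it can be chosen almost freely. Call $\ell$ *allowed* if the type of $\phi$ requires $\phi_\ell\ne0$.

**Lemma 2.** *Let $G$ be a polynomial whose coefficients $G_\ell$ are nonnegative and vanish unless $\ell$ is allowed. For every $\nu>0$ there are a polynomial $g$ and $\lambda>0$ such that the expansion $z_j=g(J_j\cdot x)$ satisfies*

$$
|\nabla E-\nabla E_G|\le\nu\quad\text{on }\mathcal D
$$

*for every task. If $\chi=+1$, then also $\|\Pi_1(R_\theta+(w_*-w^0)\cdot x)\|\le\nu$ on $\mathcal D$.*

The input density has disappeared from the effective dynamics, although $g$ does not depend on it.

### C. Matching of student and teacher neurons

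Following the idea of [11], we choose a screened Coulomb interaction. Let $Y=\sum_\ell Z_\ell/(1+\Lambda_\ell)$ be the Green function of $1-\Delta$. It is positive and integrable, diverges at its pole, and satisfies $\Delta Y=Y$ elsewhere.

Let $\rho_\delta$ be the convolution with itself of the uniform probability density on a cap of radius $\delta/2$. Put

$$
Y_\delta=Y*\rho_\delta,\qquad Y^\chi_\delta(u,u')=Y_\delta(u,u')+\chi Y_\delta(u,-u'),
$$

and define $Y^\chi$ from $Y$ in the same way. The self-energy $\kappa=Y_\delta^\chi(u,u)$ does not depend on $u$ and diverges as $\delta\to0$.

Take $G=Y_\delta^\chi$ and $\eta=\kappa$. In terms of $b_i=\kappa a_i$, the flow $\dot\theta=-\kappa\nabla E_G$ is

$$
\dot b_i=\kappa^2\big(U_i(u_i)-b_i\big),\qquad \dot u_i=b_i\nabla U_i(u_i), \tag{3.3}
$$

where

$$
U_i=\sum_ja_j^0Y_\delta^\chi(\cdot,u_j^0)-\sum_{i'\ne i}a_{i'}Y_\delta^\chi(\cdot,u_{i'}).
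$$

From now on we call the individual neurons students and teachers. A student far from all teachers carries a weight of order $1/\kappa$, so it feels the field without altering it. When it reaches a teacher, its weight grows until the two charges cancel. That teacher then stops attracting the other students.

This suggests a limiting *matching process*. Each unmatched student follows

$$
\dot u=U\nabla U(u),\qquad U=\sum_{j\ \rm unmatched}a_j^0\,Y^\chi(\cdot,u_j^0). \tag{3.4}
$$

When a student reaches a pole of $U$, it stays there and that teacher is removed from the sum. We call an initial configuration *regular* if two conditions hold. All $k$ matches occur at distinct finite times, and no two neurons ever coincide except within a matched pair. Let $\tau$ be the time of the last match.

**Lemma 3.** *For every teacher network, almost every initial configuration is regular for (3.4).*

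**Lemma 4.** *Consider a sequence along which $\delta\to0$, the teacher networks converge, and the initial directions $u(0)$ converge to a configuration that is regular for the limiting teacher. Take any $\kappa^{-2}$-solutions of $\dot\theta=-\kappa\nabla E_{Y^\chi_\delta}$ from $(0,u(0))$. For every $\varepsilon'>0$, far enough along the sequence these solutions never leave $\mathcal D$ and are $\varepsilon'$-matched at all times $t\ge\tau+1$.*

*Proof of Theorem 1.* Fix a small $\varepsilon'\leq\varepsilon$. We claim that some $\delta>0$ has the following property. For every teacher network there is a set of initial directions, of measure at least $1-\varepsilon/2$, from which all $\kappa^{-2}$-solutions stay in $\mathcal D$ and are $\varepsilon'$-matched for $t\ge1/\delta$.

Suppose not, and choose a violating teacher for each $\delta$ in a sequence tending to zero. By compactness we may assume that these teachers converge. By Lemma 3, the limiting teacher has a compact set of regular configurations of measure greater than $1-\varepsilon/2$. For each $\delta$ this set contains a starting point that fails. A convergent subsequence of these points contradicts Lemma 4.

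Fix such a $\delta$, and set $\eta=\kappa$ and $t_0=1+1/\delta$. The harmonic series of $Y_\delta^\chi$ has nonnegative coefficients, involves only allowed degrees, and converges in $C^1$ (Appendix C). Truncate it, apply Lemma 2 to the truncation, and then apply Lemma 1. Each step can be made arbitrarily accurate. With probability at least $1-\varepsilon/2$, the true trajectory after its initial transient is therefore a $\kappa^{-2}$-solution. This proves matching.

Since $\phi$ is Lipschitz, matching makes $h-h_0$ uniformly $O(\varepsilon')$, apart from its linear component when $\chi=+1$. The last statements of Lemmas 1 and 2 make that component arbitrarily small. Taking $\varepsilon'$ small enough completes the proof. ∎

## IV. Extensions

### A. Expansion by neurons of the student's own type

The nonlinearity $g$ in Theorem 1 was chosen for the purpose. We now show that a similar mechanism arises with no design. Let $(J_j,J_j')$ be uniformly random orthonormal pairs, and put

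$$
z_j(x)=\sqrt n\,\phi'(J_j\cdot x)\,(J_j'\cdot x). \tag{4.1}
$$

This is the linear response of an ordinary neuron $\phi(J_j\cdot x)$ to a small rotation of its weights toward $J_j'$. The expansion thus models a large population of weakly plastic neurons, as in the tangent kernel description of wide networks [12]. For ReLU, each unit is a linear input gated by a threshold unit.

We consider the soft committee machine [13], in which $a_i=a_j^0=1$ are fixed and only $u$ and $W$ are trained.

**Theorem 2.** *Let $\phi(s)$ be $[s]_+$, or $|s|^\gamma$ with $\gamma\ge1$ not an even integer. Fix $N_0\ge3$, $k$, $c$, $\sigma_{out}$ and $\varepsilon\in(0,1)$. Use the expansion (4.1) and $\eta=1$. For every sufficiently small $\lambda$ there is $N_*$ such that, if $N_+,P,\eta_+\ge N_*$, the conclusion of Theorem 1 holds for every committee machine task with uniform inputs. One may take*

$$
t_0=1+\log\frac{4k\cdot k!}{\varepsilon}. \tag{4.2}
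$$

In the normalization (2.2), this time depends neither on the dimension nor on the arrangement of the teacher's neurons.

To see where it comes from, average (4.1) over $J'$. This gives

$$
K(x,x')=\int\nabla_J\phi(J\cdot x)\cdot\nabla_J\phi(J\cdot x')\,dJ=\sum_\ell\Lambda_\ell\phi_\ell^2Z_\ell(x\cdot x').
$$

For uniform inputs, (3.1) separates by degree. The direct weights cancel degree one exactly. Degree zero is absent because the total charge vanishes. Hence $E=E_{G_\lambda}$, where

$$
G_\lambda=\sum_{\ell\ge2,\ \rm even}\frac{\phi_\ell^2}{\lambda+\Lambda_\ell\phi_\ell^2}\,Z_\ell. \tag{4.3}
$$

This is an instance of the regularized Sobolev discrepancy of Mroueh, Sercu and Raj [14], with a uniform reference measure.

At $\lambda=0$ the activation cancels from (4.3). What remains is the Coulomb potential $G_0$ on the projective space $M=S/\{\pm1\}$, which satisfies

$$
-\Delta G_0(\cdot,u)=\delta_u-1. \tag{4.4}
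$$

**Lemma 5.** *As $\lambda\to0$, $G_\lambda\to G_0$ in $C^1$ on compact subsets of $\{u\ne\pm u'\}$.*

The corresponding matching process is

$$
\dot u_i=\sum_{j}\nabla G_0(u_i,u_j^0)-\sum_{i'\ne i}\nabla G_0(u_i,u_{i'}), \tag{4.5}
$$

where the sums run over unmatched neurons. With $m$ pairs left, each student is attracted by $m$ charges and repelled by only $m-1$. By (4.4), the flow has divergence exactly $m$. It expands volume in a space of finite volume, so almost every trajectory must end at a singularity. This volume argument is familiar from gravitational allocation [15].

**Lemma 6.** *For every teacher network, almost every initial configuration is regular for (4.5). For uniform initial directions, $\Pr(\tau>t)\le k\cdot k!\,e^{-t}$.*

**Lemma 7.** *Consider a sequence along which $\lambda\to0$, the teacher networks converge, and the initial directions converge to a configuration that is regular for (4.5) with the limiting teacher. For every $\varepsilon'>0$, far enough along the sequence all $\lambda$-solutions of $\dot u=-\nabla E_{G_\lambda}$ are $\varepsilon'$-matched at all times $t\ge\tau$.*

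*Proof of Theorem 2.* By Lemma 6, every teacher has a compact set of regular configurations with $\tau\le t_0-1$ and measure greater than $1-\varepsilon/2$. Repeat the compactness argument in the proof of Theorem 1, using Lemma 7 along an arbitrary sequence $\lambda\to0$. For all small $\lambda$ and every teacher, it gives a set of starting points of measure at least $1-\varepsilon/2$ from which all $\lambda$-solutions are $\varepsilon'$-matched for $t\ge t_0-1$.

Lemma 1 holds with the same proof when $a$ is fixed, and transfers this to (2.3). The linear component of $h-h_0$ vanishes at $w=w_*$, so the uniform bound follows as before. ∎

### B. Comparison with the unexpanded network

Both theorems cover tasks on which the student alone fails, even with unlimited data.

**Proposition 3.** *Train the student without expansion on the population square loss with uniform inputs.*

*(a) In the setting of Theorem 1 with $\phi=[s-\vartheta]_+$, the probability that the student remains identically zero tends to one as $\vartheta\to1$.*

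*(b) In the setting of Theorem 2, let $\phi=|s|^\gamma$ with $\gamma$ large, and let the teacher have two orthogonal neurons. With positive probability, both students stay within angle $\pi/4$ of the first teacher neuron forever.*

In (a), sparsely active neurons receive no signal from distant teachers. In (b), two students share one teacher behind an energy barrier. The expansion overcomes both obstacles.

## V. Discussion

A transient expansion changes the norm in which the error of a subnetwork is measured. For a perceptron this gives the slack regularization found in [2]. For a hidden layer it changes the force between neurons. The force acquires a long range, and a teacher neuron that has been found no longer attracts the other students. The student then learns the teacher at the teacher's own width.

In this setting the retained subnetwork needs no special initialization of the kind sought in [1]. With high probability a random one succeeds, provided it is trained together with the expansion.

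The results have several limits. Our compactness arguments give no explicit value of $N_*$, and we expect the construction to need sizes at least exponential in $N_0$. Equation (4.2) is therefore not a bound on computation. We use the square loss and a fast readout, and ReLU networks need direct input connections. Theorem 2 assumes uniform inputs and equal output weights. Proposition 3(b) concerns sharply tuned neurons and does not show that the unexpanded ReLU committee machine fails.

It remains open how much of the effect survives with an expansion of polynomial size in high dimension, and whether it extends to several hidden layers.

## Appendix A: Elimination of the expansion

We prove Lemma 1. Constants may depend on the fixed parameters, but not on the task, $N_+$, $P$ or $\eta_+$.

**Finite training set.** Put $\psi=(x,z(x))$, omitting $x$ if there are no direct weights. Then $|\psi|\le C$. Put $\xi_\theta=\sum_ia_i\phi(u_i\cdot x)-y$, and let $\hat{\mathbb E}$ denote the sample average. We have

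$$
\lambda\nabla_WL=\hat HW+\hat{\mathbb E}[\psi\xi_\theta],\qquad
\lambda\nabla_\theta L=\hat{\mathbb E}[\nabla\xi_\theta\,\psi^T]W+\hat{\mathbb E}[\xi_\theta\nabla\xi_\theta],
$$

where $\hat H=\hat{\mathbb E}[\psi\psi^T]+\lambda\operatorname{diag}(0,I)$.

The summands have bounded second moments in Euclidean or Frobenius norm. At fixed $\theta$, each average therefore has mean square error at most $C/P$, whatever the value of $N_+$.

To make this uniform, cover $\mathcal D$ by finitely many balls of radius $s$. On each ball the summands oscillate by at most $(1+|\zeta|)\omega(x)$, where $\omega$ is bounded and $\mathbb E\omega\to0$ uniformly as $s\to0$. Indeed, $\phi'$ is uniformly continuous between kinks, and the inputs with some $u_i\cdot x$ near a kink have small probability. Apply Chebyshev's inequality at the centers and to these envelopes. All the averages then converge in probability as $P\to\infty$, uniformly on $\mathcal D$ and in $N_+$.

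The population matrix satisfies

$$
W^THW=\|w\cdot x+\tilde w\cdot z\|_p^2+\lambda|\tilde w|^2\ge c_1|W|^2,
$$

because $|w|\le C\|w\cdot x\|_p$ and $|z|\le C$. With high probability, then, $\hat H\ge c_1/2$. The empirical minimizer $\hat W(\theta)$ is then bounded and Lipschitz in $\theta$. Both $\hat W(\theta)$ and $\nabla_\theta L(\theta,\hat W(\theta))$ are uniformly close to their population values.

**Finite expansion.** Let $\mathcal K_+$ and $\mathcal K$ be the operators on $L^2(p)$ with kernels $z(x)\cdot z(x')$ and $K(x,x')$. Independence gives $\mathbb E\|\mathcal K_+-\mathcal K\|_{HS}^2\le C/N_+$.

Minimizing the population loss over $\tilde w$ gives, up to a constant,

$$
\tfrac12\big\langle R_\theta+v\cdot x,\ (\lambda+\mathcal K_+)^{-1}(R_\theta+v\cdot x)\big\rangle_p .
$$

This is uniformly strongly convex in $v$. The optimal $v$ and the resulting gradient in $\theta$ are thus Lipschitz functions of $\mathcal K_+$ in operator norm. Replacing $\mathcal K_+$ by $\mathcal K$ turns them into $w_*-w^0$ and $\nabla E$.

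**Finite learning rate.** Put $D=W-\hat W(\theta)$. On the event above, while $\theta\in\mathcal D$,

$$
\tfrac{d}{dt}|D|\le-c_2\eta_+|D|+C|\dot\theta|,\qquad|\dot\theta|\le C(1+|D|).
$$

For large $\eta_+$ this gives $|D(t)|\le Ce^{-c_2\eta_+t/2}+C/\eta_+$. Up to time $\eta_+^{-1/2}$, $\theta$ moves by $O(\eta_+^{-1/2})$. From then on $D$ is uniformly small. Since $\nabla_\theta L$ is uniformly Lipschitz in $W$, the three estimates together prove the lemma. ∎

## Appendix B: Realizing a prescribed interaction

We prove Lemma 2. Set $B_\ell=G_\ell/\phi_\ell^2$ for allowed $\ell$ and $B_\ell=0$ otherwise. Define the bounded quadratic form

$$
B(R,R)=\sum_\ell B_\ell\|\Pi_\ell R\|^2 .
$$

Since $\|\Pi_\ell R_\theta\|^2=\phi_\ell^2\iint Z_\ell\,dq\,dq$, we have $B(R_\theta,R_\theta)=2E_G$.

Choose

$$
g=\sum_{\ell\le\ell_*}(B_\ell+\lambda)^{-1/2}Z_\ell .
$$

Then $K=\sum_{\ell\le\ell_*}(B_\ell+\lambda)^{-1}Z_\ell$. Its Hilbert space consists of the polynomials of degree at most $\ell_*$, with norm $\|f\|_K^2=B(f,f)+\lambda\|f\|^2$.

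Taking $v=0$ and $f=-\Pi_{\le\ell_*}R$ in (3.1) gives

$$
Q(R,R)\le B(R,R)+\lambda\|R\|^2+(c\lambda)^{-1}\|\Pi_{>\ell_*}R\|^2. \tag{B1}
$$

For the reverse bound, note that $B_1=0$ whenever direct weights are present. With $C_B^2=\max_\ell B_\ell/c$, the triangle inequality gives

$$
B(R,R)^{1/2}\le\|f\|_K+C_B\|R+v\cdot x+f\|_p
$$

for all $v$ and $f$. By the Cauchy–Schwarz inequality,

$$
B(R,R)\le(1+C_B^2\lambda)\,Q(R,R). \tag{B2}
$$

Take $\lambda$ small and then $\ell_*$ large. By (B1) and (B2), $Q$ approximates $B$ on any given compact subset of $L^2$, uniformly in $p$.

The map $u\mapsto\phi(u\cdot x)$ is $C^1$ into $L^2$. The functions $R_\theta\pm\partial R_\theta$, where $\partial$ is a unit directional derivative, therefore lie in one compact set for all teachers and all $\theta\in\mathcal D$. By polarization, $\partial E=Q(R_\theta,\partial R_\theta)$ is uniformly close to $B(R_\theta,\partial R_\theta)=\partial E_G$.

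If $\chi=+1$, the minimizer in (3.1) has $\Pi_1f=0$, because $v$ is not penalized. Hence

$$
\|\Pi_1(R_\theta+v\cdot x)\|^2\le\|R_\theta+v\cdot x+f\|^2\le\lambda Q(R_\theta,R_\theta)/c,
$$

which is uniformly small. ∎

## Appendix C: The screened interaction

**Estimates near the pole.** We regard radial kernels as functions of the distance $d$. Let $V(d)$ be the volume of the cap $C_d$ of radius $d$ around the pole.

The function $\rho_\delta$ is a normalized overlap of two caps. It is nonincreasing, is supported in $C_\delta$, and has mass one. Also $\rho_\delta(0)\le C/V(\delta)$. Its harmonic coefficients are nonnegative, and their sum against $Z_\ell(1)$ equals $\rho_\delta(0)$.

Since $|\nabla Z_\ell|\le\Lambda_\ell^{1/2}Z_\ell(1)$, the harmonic series of $Y_\delta$ converges in $C^1$. Since $\rho_\delta$ is an approximate identity, $Y_\delta\to Y$ in $C^1$ away from the pole.

Integrating $(1-\Delta)Y_\delta=\rho_\delta$ over a cap gives

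$$
-V'(d)\,Y_\delta'(d)=\int_{C_d}(\rho_\delta-Y_\delta).
$$

Put $m(d)=\min\{1,V(d)/V(\delta)\}$. Monotonicity gives $\int_{C_d}\rho_\delta\ge m(d)$. For the other term,

$$
\int_{C_d}Y_\delta\le\int_{C_{2d}}Y\quad(d\ge\delta),\qquad
\int_{C_d}Y_\delta\le V(d)\rho_\delta(0)\int_{C_{2\delta}}Y\quad(d\le\delta).
$$

Both bounds are at most $m(d)/2$ when $d$ and $\delta$ are below a fixed constant. In that range,

$$
c_0\min\{d\,\delta^{-n},\,d^{1-n}\}\le-Y_\delta'(d)\le C\,d\,\delta^{-n}. \tag{C1}
$$

In particular $Y_\delta$ decreases near the pole, and $\kappa=Y_\delta(0)+O(1)\to\infty$.

**Proof of Lemma 3.** Fix a nonempty set of unmatched teachers. The complement of the poles of $U$ is connected. There $U$ is analytic and not identically zero, so its zero set is null.

Let $\Phi_t$ be the flow of $U\nabla U$ and $T(u)$ its lifetime. Along the flow $U^2$ is nondecreasing, and

$$
\operatorname{div}(U\nabla U)=|\nabla U|^2+U^2 .
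$$

For $s>0$, the set $\{U^2\ge s,\ T=\infty\}$ is mapped into itself by $\Phi_t$, while its volume is multiplied by at least $e^{st}$. It is therefore null. Hence almost every trajectory has a finite lifetime. Such a trajectory leaves every compact subset of the complement of the poles, so it converges to one pole.

Each level set $\{T=t\}$ is null. Otherwise its images under $\Phi_s$ for $0<s<t$ would be uncountably many disjoint sets of positive measure. So for almost every configuration the students have distinct lifetimes.

The trajectories through matched teachers and their antipodes form finitely many curves, which are null because $n\ge2$. Distinct students stay distinct, since the flow is injective and commutes with $u\mapsto-u$ when $\chi\ne0$.

Finally, fix the starting point $u_i$ of the student that arrives first. The others are transported by the diffeomorphism $\Phi_{T(u_i)}$. By Fubini's theorem, a null set of configurations for the next stage has a null preimage. Induction on the number of unmatched pairs completes the proof. ∎

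## Appendix D: The Coulomb limit

**Proof of Lemma 5.** The even part of $[s]_+$ is $|s|/2$, so it suffices to treat $|s|^\gamma$. The standard Gegenbauer integral for this function gives

$$
\phi_0>0,\qquad\frac{\phi_{\ell+2}}{\phi_\ell}=\frac{\gamma-\ell}{\gamma+\ell+N_0}\quad(\ell\text{ even}). \tag{D1}
$$

For even $\ell>\gamma$ we thus have $\phi_\ell^{-2}=A(\ell)$, where

$$
A(\ell)=\text{const}\cdot\frac{\Gamma\big((\ell+\gamma+N_0)/2\big)^2}{\Gamma\big((\ell-\gamma)/2\big)^2}.
$$

For real $\ell\ge\gamma+1$ and $j\geq1$, the $j$th derivative of $\log A$ is $O(\ell^{-j})$. Hence $|A^{(j)}|\le C_j\ell^{-j}A$, and $\Lambda_\ell$ satisfies the same type of bound. The coefficients of (4.3) are $m_\lambda=(\Lambda_\ell+\lambda A)^{-1}$, so

$$
|m_\lambda^{(j)}(\ell)|\le C_j\ell^{-2-j}\quad\text{uniformly in }\lambda\in[0,1]. \tag{D2}
$$

The finitely many remaining coefficients are continuous in $\lambda$.

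Put $Z_\ell^\alpha=\frac{\ell+\alpha}{\alpha}C_\ell^\alpha$, where $C_\ell^\alpha$ is the Gegenbauer polynomial. Then $Z_\ell=Z_\ell^\alpha$ for $\alpha=(n-1)/2$. We use two classical facts [16]. First, $Z_\ell^\alpha=C_\ell^{\alpha+1}-C_{\ell-2}^{\alpha+1}$. Second, $Z_\ell^\alpha$ and its derivative are $O(\ell^{\alpha+1})$ on compact subsets of $(-1,1)$.

By the first fact, summation by parts over even $\ell$ gives

$$
\sum_\ell m(\ell)Z_\ell^\alpha=\sum_\ell\frac{(\alpha+1)\,[m(\ell)-m(\ell+2)]}{\ell+\alpha+1}\,Z_\ell^{\alpha+1}
$$

for rapidly decaying $m$. Apply this $j$ times to $m=e^{-t\ell}m_\lambda$, which satisfies (D2) uniformly in $t>0$. The resulting coefficients are $O(\ell^{-2-2j})$.

By the second fact, the terms and their derivatives are $O(\ell^{\alpha-j-1})$ on compact subsets of $(-1,1)$. For $j>\alpha$ this is summable, uniformly in $t$ and $\lambda$.

As $t\to0$, the original sums are Poisson means of $G_\lambda$ and converge to it in $L^1$. This includes the case $\lambda=0$. The transformed series at $t=0$ therefore represents $G_\lambda$ on $(-1,1)$. Dominated convergence as $\lambda\to0$ proves the lemma. ∎

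**Proof of Lemma 6.** We work on $M$, and $V(d)$ now denotes the volume of a ball in $M$. By (4.4),

$$
-G_0'(d)=\frac{1-V(d)}{V'(d)}. \tag{D3}
$$

This is $O(d^{1-n})$ and diverges as $d\to0$.

Consider a stage with $m$ unmatched pairs. Let $X$ be the vector field (4.5), $\Phi_t$ its flow and $T$ its lifetime. The map $\Phi_t$ is injective and has Jacobian $e^{mt}$. Hence for every measurable $f\ge0$,

$$
\int_{M^m}\!\int_0^{T(u)}f(t,\Phi_tu)\,dt\,du\le\int_0^\infty e^{-mt}\!\int_{M^m}f(t,u)\,du\,dt. \tag{D4}
$$

We use this to exclude exceptional collisions, in the manner of [17].

An *edge* $e$ is a pair of unmatched students, or an unmatched student together with any of the $k$ teachers. Let $d_e$ be its length. For distinct edges, $d_e^{1-n}/d_{e'}$ is integrable on $M^m$. To see this, suppose first that one edge contains a student absent from the other, and integrate over that student first. The result is a finite constant times an integrable function, because $n\ge2$. In the remaining case both edges join one student to two different teachers, and the singularities are separated.

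Now make four choices of $f$ in (D4).

- $f=1$ shows that $T<\infty$ almost everywhere.
- $f=|X|$ shows that almost every trajectory has finite length, and so has a limit at $T$.
- $f=|X|/(d_e+d_{e'})$ with $e\ne e'$ shows that $\log(d_e+d_{e'})$ has finite variation. So two edges never vanish together, even at $T$.
- $f=|X|/d_e$ is integrable when $e$ ends at a matched teacher, since $X$ has no singularity on that edge. So such an edge never vanishes.

Exactly one edge therefore vanishes at $T$. It cannot join two students, since then $\dot d_e=-2G_0'(d_e)+O(1)>0$ near $T$. It thus joins a student $i$ to an unmatched teacher $j$.

Fix this edge $e=(i,j)$, and let $u'$ denote the positions of the other students. For a bounded continuous $\Psi\ge0$, apply (D4) to

$$
f_r=\Psi(t,u')\,r^{-1}\mathbf 1_{\{d_e<r\}}|X_i| .
$$

A trajectory that ends through $e$ crosses the ball of radius $r$. Its time integral of $f_r$ therefore has lower limit at least $\Psi(T,u'(T))$ as $r\to0$.

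On the right side of (D4), integrate over $u_i$. By (D3), the force from teacher $j$ contributes $r^{-1}\int_0^r(1-V(s))\,ds\to1$. The other forces contribute at most

$$
C\sum_{e'\ne e}\int_{\{d_e<r\}}d_{e'}^{1-n}/d_e\longrightarrow0.
$$

By Fatou's lemma, the law of $(T,u'(T))$ restricted to this match is dominated by $e^{-mt}\,dt\,du'$.

The next stage therefore starts from an absolutely continuous law, and regularity follows by induction. There are $(k!)^2$ possible sequences of matches. The durations $T_k,\dots,T_1$ of the stages thus have joint density at most

$$
(k!)^2\prod_{m=1}^ke^{-mT_m}=k!\prod_{m=1}^kme^{-mT_m}.
$$

A sum of independent exponential variables with rates $1,\dots,k$ has the law of the maximum of $k$ independent unit exponentials. It exceeds $t$ with probability at most $ke^{-t}$. This gives the stated bound. ∎

## Appendix E: Convergence to the matching process

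We prove Lemmas 4 and 7 together. All limits are taken along the given sequence. Where necessary, replace $(a_j^0,u_j^0)$ by $(\chi a_j^0,-u_j^0)$, so that each student of the limiting process ends at $u_j^0$ itself. This leaves the forces unchanged. Estimates are made before the solution leaves $\mathcal D$, and we check that it never does.

**Holding a matched pair.** Consider student $i$ and teacher $j$ at distance $d$. Write $a=a_j^0$ and $b=b_i$. We assume $a>0$, the other sign being symmetric. Call the student *$r$-held* if $d\le r$ and, in the screened case, $b\ge1$.

Suppose that during a time interval beginning at $s$, all other neurons stay at distance at least $r_0$ from teacher $j$. Let $r$ be small in terms of $r_0$. Far enough along the sequence, the following holds.

> **(H)** A student that is $r$-held at time $s$ remains so throughout the interval. In the screened case, $a_i\le\max\{a_i(s),a+O(1/\kappa)\}$ throughout, and from time $s+2r$ onward $d=O(\delta^n)$ and $a_i=a+O(1/\kappa)$.

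In the Coulomb case, Lemma 5 gives $\dot d\le G_0'(d)+C<0$ for $r\le d\le2r$, where $C$ is independent of $r$. This proves (H). No information about $G_\lambda$ inside the ball is needed.

In the screened case, for $d\le2r$ and $b\ge1/2$,

$$
\dot b=\kappa^2\big(aY_\delta(d)-b+O(1)\big),\qquad\dot d\le b\big(aY_\delta'(d)+C\big), \tag{E1}
$$

with constants independent of $r$ and $\delta$. We have $Y_\delta(d)\ge Y_\delta(2r)\to Y(2r)$, which is large for small $r$. So $b$ cannot fall below one.

By (C1), $\dot d\le-1$ whenever $C'\delta^n\le d\le2r$, for a suitable constant $C'$. Hence $d$ never exceeds $r$, and $d\le C'\delta^n$ from time $s+r$ onward. In that range (C1) gives $Y_\delta(d)=\kappa+O(1)$. The first equation of (E1) then relaxes $b$ to $a\kappa+O(1)$ within a further time $r$.

The upper bound on $a_i$ follows from the same equation and $Y_\delta(d)\le\kappa+O(1)$. This proves (H).

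**Induction over matches.** Let $s$ be zero or a matching time of the limiting process. Our hypothesis at time $s$ is that all positions converge to their limiting values. In the screened case we also require that:

- the solution has not left $\mathcal D$;
- the $b_i$ of unmatched students are bounded;
- each matched student has $b_i\operatorname{sign}(a_j^0)\ge1$ and $|a_i|\le1/c+o(1)$.

This holds at $s=0$.

Let $s'$ be the next matching time, with pair $(i,j)$. By regularity there is $r_0>0$ such that, in the limiting process on $[s,s']$, all distances between neurons are at least $4r_0$. The only exceptions are the matched pairs and $(i,j)$. Stop the solution if any student deviates by $r_0$ from its limiting position.

Before this stop, (H) applies to the matched pairs for every small $r$. Their positions therefore converge uniformly. Their output weights stay bounded and converge uniformly after any fixed positive delay. The field of each matched pair at the unmatched students is thus bounded, and it tends to zero in $C^1$ after any such delay.

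Fix $s''\in(s,s')$. On $[s,s'']$, also stop if the distance from student $i$ to teacher $j$ falls to half of its minimum in the limiting process on that interval. All unmatched students then feel bounded fields.

In the screened case their $b$'s remain bounded by (3.3). Their output weights are therefore $O(1/\kappa)$ and their speeds are bounded. Relaxation at rate $\kappa^2$ gives $b_{i'}-U(u_{i'})\to0$ for each unmatched $i'$, uniformly after any fixed positive delay.

In both cases, the unmatched students thus obey (3.4) or (4.5) with an error that tends to zero in $L^1(dt)$. The limiting vector field is smooth in the region considered. Gronwall's inequality gives uniform convergence on $[s,s'']$, and so neither stop occurs.

Given a small $r$, choose $s''>s'-r$ such that the limiting student $i$ is within $r/2$ of teacher $j$ on $[s'',s']$. In the screened case, $U$ at its position is then large and has the sign of $a_j^0$. So student $i$ is $r$-held at time $s''$, far enough along the sequence.

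By (H) it remains held until $s'$. During this interval the other unmatched students have speeds and $b$'s bounded independently of $r$. All deviations on $[s'',s']$ are therefore at most $Cr+o(1)$, and the stop at $r_0$ does not occur. The bounds on the output weights exclude an exit from $\mathcal D$. Letting $r\to0$ proves the hypothesis at $s'$.

At time $\tau$ every student is $r$-held by a different teacher, for any fixed small $r$. The teachers are separated, so (H) applies to all pairs simultaneously on $[\tau,\infty)$. This proves both lemmas. ∎

## Appendix F: The unexpanded network

We prove Proposition 3.

**(a)** Each neuron is supported on a cap of radius $\arccos\vartheta$. Suppose that every student starts at distance greater than $2\arccos\vartheta$ from every teacher. Near the initial state the loss is then a constant plus a positive multiple of $\|h\|^2$. The state $a=0$ is a local minimum, and the flow stays there. This event has probability at least $1-k^2V(2\arccos\vartheta)$, where $V$ is the cap volume on $S$. The bound tends to one as $\vartheta\to1$.

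**(b)** The direct weights decouple by parity. Let $F(d)\in[0,1]$ be the normalized $L^2$ overlap of two neurons at angle $d\le\pi/2$. Projecting the input onto their plane gives

$$
F(d)=\frac{\int_0^{2\pi}|\cos d+\cos t|^\gamma\,dt}{\int_0^{2\pi}|1+\cos t|^\gamma\,dt}.
$$

By Laplace's method, $F(s/\sqrt\gamma)\to e^{-s^2/4}$ as $\gamma\to\infty$, and $F\to0$ uniformly on $[\pi/4,\pi/2]$.

Up to an additive constant and a positive factor, the loss is

$$
F\big(d(u_1,u_2)\big)-\sum_{i,j}F\big(d(u_i,u_j^0)\big).
$$

Consider the region in which both students are within angle $\pi/4$ of $\pm u_1^0$. There the terms involving $u_2^0$ are $o(1)$. On the boundary of the region one further attractive term is $o(1)$, so the loss is at least $-1-o(1)$.

Now place the two students on opposite sides of $u_1^0$, each at angle $1/\sqrt\gamma$. The loss tends to $e^{-1}-2e^{-1/4}<-1.18$. For large $\gamma$, an open set of initial conditions in the region therefore has lower loss than every boundary point. Gradient flow from this set never leaves the region. ∎
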